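\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\ee}{\mathrm e}
\newcommand{\gf}{\nabla\mathbf f}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb E}}
\newcommand{\nA}[1]{\|#1\|_{A}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\quad}

\title{Optimal Communication for Decentralized\\
Quasar-Convex Minimization via Hidden Clocks}
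\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the communication complexity of minimizing an $L$-smooth,
$\gamma$-quasar-convex average of $\kappa L$-smooth, possibly nonconvex,
node functions. A randomized gossip method, H-CQA, reaches expected accuracy
$\varepsilon$ in
\[
\cO\Bigl(\sqrt\chi\,\Bigl[\frac{\sqrt LR_0}{\gamma\sqrt\varepsilon}\log(2\kappa)
+\log\Bigl(1+\frac{\zeta_0}{LR_0}\Bigr)\Bigr]\Bigr)
\]
expected rounds, with two vectors per message. Here $\chi$ is the condition
number of the graph, $R_0$ bounds the initial distance, and $\zeta_0$ is the
gradient heterogeneity at the initial point. This removes both the logarithm
of the accuracy and the bounded-heterogeneity assumption from the D-CQA bound
of Kuruzov et al. A lower bound for span methods matches every term. The method
is a continuized process whose exponential clocks are revealed late. Averaging
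over the hidden clocks preserves the Lyapunov inequality and smooths the local
gradients along the direction of motion, so that only a few of their Fourier
coefficients need accurate averaging. The price is a polylogarithmic factor in
local gradient evaluations. The upper bound extends to stochastic gradients
and changing graphs.
\end{abstract}

\section{Introduction}

A network of $m$ nodes has to solve
\[
\min_{x\in\R^d}F(x):=\frac1m\sum_{i=1}^mf_i(x),
\]
where only node $i$ can evaluate $\nabla f_i$ and messages pass between
neighbors. The average is assumed to be $\gamma$-quasar-convex, a class that
contains convex and star-convex functions and realizable regression with a
strongly monotone link \citep{hinder2020,wang2023}. The local functions are
only assumed to be smooth. On a single machine,
\[
N_\varepsilon:=\frac{\sqrt LR_0}{\gamma\sqrt\varepsilon}
\]
gradient evaluations suffice up to a constant \citep{wang2023}.

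\citet{kuruzov2026} carried this rate to networks. Their fully decentralized
method, D-CQA, uses $\cO(\sqrt\chi N_\varepsilon\log(1/\varepsilon))$ rounds,
provided that the gradient heterogeneity is bounded on all of $\R^d$ (their
Theorem~4.19 and Corollary~4.20). This assumption fails for two quadratics with
different Hessians, and for the partitioned regression in their own
experiments. They leave open whether the logarithm and the assumption can be
removed, and suggest gradient tracking as a possible route. We remove both by
a different mechanism.

The difficulty is one of scale. An accelerated Lyapunov function absorbs
centered errors of the size of the gradient. Momentum, however, can move the
query much farther than a gradient step does. The local gradients then change
between consecutive queries by much more than the tolerated error, and gossip
needs logarithmically many rounds to close the gap. For convex $f_i$ such
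changes are paid for by Bregman divergences. Quasar-convexity of the average
offers no such terms.

Our starting point is that the continuized process need not look at its clock.
If some interarrival times stay hidden and the oracle returns the gradient
averaged over them, the Lyapunov inequality still holds. A sum of $n$ hidden
interarrivals smooths every local gradient over about $\sqrt n$ steps, exactly
along the direction of motion. Accurate averaging of a few Fourier coefficients
then serves a long block of steps. With nested blocks, the amortized cost is a
convergent series. Like D-CQA, the method needs only synchronous gossip and a
shared random seed. Table~\ref{tab:comparison} compares the bounds.

\begin{table}[ht]
\caption{Rounds on a fixed graph with exact gradients. The quantity $\bar\zeta$
is a global heterogeneity bound, $D$ a broadcast depth, and $q_\varepsilon$ a
mixing depth. The first two rows are from \citet{kuruzov2026}.}
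\label{tab:comparison}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Rounds, up to a constant & Restriction\\
\midrule
CQA-Net & $(D+q_\varepsilon)N_\varepsilon$ & broadcast at every event\\
D-CQA & $\sqrt\chi N_\varepsilon
 \log\bigl(\kappa\sqrt LR_0^2\bar\zeta/(\gamma\varepsilon)\bigr)$
 & smooth $f_i$, $\bar\zeta<\infty$\\
\textbf{H-CQA} (Corollary~\ref{cor:rounds})
 & $\sqrt\chi\,[N_\varepsilon\log(2\kappa)+\log(1+\zeta_0/(LR_0))]$
 & smooth $f_i$\\
\textbf{Lower bound} (Theorem~\ref{thm:lower})
 & $\sqrt\chi\,[N_\varepsilon\log(2\kappa)+\log(1+\zeta_0/(LR_0))]$
 & span methods\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contributions.}
\begin{enumerate}
\item Lemma~\ref{lem:master} shows that continuized quasar-convex acceleration
tolerates late disclosure of the clocks.
\item Theorem~\ref{thm:main} gives the rate $LR_0^2/(\gamma^2N^2)$ with
$\cO(N)$ expected calls to a mixer whose accuracy does not depend on $N$.
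Heterogeneity enters only through its initial value, in an exponentially small
term.
\item Corollary~\ref{cor:rounds} and Theorem~\ref{thm:lower} identify the
worst-case round complexity of span methods on fixed graphs up to a universal
constant, jointly in $\chi,\gamma,\varepsilon,\kappa$, and $\zeta_0$.
\end{enumerate}
These are complexity statements. The constants are large, H-CQA evaluates
polylogarithmically more gradients than D-CQA, and we report no experiments.

\subsection{Related work}

\paragraph{Acceleration beyond convexity.}
\citet{hinder2020} proved an $\Omega(N_\varepsilon)$ oracle bound for
deterministic methods and matched it up to a logarithm. Continuized
acceleration is due to \citet{even2021}, and its quasar-convex version to
\citet{wang2023}. We index that process by events and use the integration by
parts for exponential variables that also underlies \citet{zhang2024}. As in
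\citet{kuruzov2026}, a reserve of gradient dissipation absorbs relative noise.

\paragraph{Acceleration in networks.}
For convex local functions, accelerated bounds without an extra logarithm are
known in terms of the local smoothness \citep{scaman2017,li2024}. Mudag
\citep{ye2023} allows nonconvex $f_i$ with a $\mu$-strongly convex average and
pays a factor $\log(\kappa L/\mu)$. \citet{kovalev2026} showed that
$\log\kappa$ is necessary there, and \citet{yarmoshik2026} extended this to
changing graphs. For convex $f_i$, \citet{kluger2026} need a heterogeneity
bound only at the optimum, with a logarithmic factor in the rounds. They also
charge the error of a one-step momentum prediction to the dissipation, as we do
for longer predictions.

\paragraph{Estimation tools.}
We use the randomized telescoping of \citet{rhee2015}, and a decomposition over
time scales that resembles nested variance reduction \citep{zhou2018}.
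Describing distant contributions by few coefficients is the principle of
multipole methods \citep{greengard1987}. Randomized smoothing
\citep{duchi2012} perturbs the objective at a dimension-dependent cost, whereas
our smoothing comes from randomness already present in the process.

\paragraph{Organization.}
The model is fixed in Section~\ref{sec:problem}. The method is built in
Section~\ref{sec:design} and analyzed in Section~\ref{sec:results}. The
appendices contain the cost count and the proof of the lower bound.

\section{Problem statement and notation}\label{sec:problem}

A \emph{stack} is a matrix $U\in\R^{m\times d}$ whose row $u_i$ is held by node
$i$. Put $J=m^{-1}\mathbf1\mathbf1^\top$, $\bar U=m^{-1}\sum_iu_i$,
$U_\perp=(I-J)U$, and $|U|=m^{-1/2}\|U\|_{\mathrm F}$. On vectors $|\cdot|$ is
the Euclidean norm, so $|U|^2=|\bar U|^2+|U_\perp|^2$. The same notation applies
to complex stacks; a bar always denotes the network mean. For random vectors
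and stacks, $\nE U=(\E|U|^2)^{1/2}$. The stack with rows $\nabla f_i(u_i)$ is
$\gf(U)$. All nodes start at $x_0$, and
\[
\zeta_0^2:=\frac1m\sum_{i=1}^m|\nabla f_i(x_0)-\nabla F(x_0)|^2 .
\]

\begin{assumption}[Local-state model]\label{ass:model}
Let $\gamma\in(0,1]$ and $\kappa\ge1$.
\begin{enumerate}[(i)]
\item $\nabla F$ is $L$-Lipschitz. For some minimizer $x^\star$ with
$|x_0-x^\star|\le R_0$ and value $F^\star$,
\begin{equation}\label{eq:quasar}
\gamma\,(F(x)-F^\star)\le\langle\nabla F(x),x-x^\star\rangle
\qquad(x\in\R^d).
\end{equation}
\item Each $\nabla f_i$ is $\kappa L$-Lipschitz.
\item A \emph{gradient call} at $U$ returns $\gf(U)+\Xi$. Given everything
generated earlier, the rows of $\Xi$ are centered and uncorrelated, with second
moments at most $\sigma^2$.
\item The $n$th \emph{mixer call} multiplies at most two stacks by a matrix
$W_n$. The sequence $(W_n)$ is fixed in advance, $W_nJ=JW_n=J$, and
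$\|W_n-J\|_2\le\rho$.
\end{enumerate}
\end{assumption}

Item~(ii) gives
\begin{equation}\label{eq:lip}
|\gf(U)-\gf(V)|\le\kappa L|U-V|,\qquad
\bigl|\overline{\gf(U)}-\nabla F(\bar U)\bigr|\le\kappa L|U_\perp|.
\end{equation}
We write $\Mix^q$ for $q$ consecutive mixer calls. This map preserves $\bar U$
and multiplies $|U_\perp|$ by at most $\rho^q$. On a fixed connected undirected
graph whose nonzero Laplacian eigenvalues have ratio at most $\chi$, a Chebyshev
filter implements one call in
\begin{equation}\label{eq:chebyshev}
\bigl\lceil\tfrac12(\sqrt\chi+1)\ln(2/\rho)\bigr\rceil
\end{equation}
rounds; see \citet{scaman2017} and \citet[Lemma~4.7]{kuruzov2026}.

The method contains a universal integer $K\ge2^{20}$, fixed in the proof of
Theorem~\ref{thm:main}. Throughout,
\begin{equation}\label{eq:rho}
\rho\le1/(K\kappa).
\end{equation}
The letter $C$ denotes universal constants that do \emph{not} depend on $K$ and
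may change from line to line. Constants in $\cO(\cdot)$ may depend on $K$. All
random choices of the method are independent and come from a shared seed.

\section{Algorithm design}\label{sec:design}

We first describe the process followed by the network mean. We then specify
when its clocks are revealed, how the nodes store their states, and how they
form the oracle.

\subsection{The basic process}

Fix a horizon $N\ge2$ and put
\[
A_k=\frac{\gamma^2(k+1)(k+2)}{16L},\qquad
c_k=\frac{\gamma(k+2)}{8L},\qquad
\alpha_k=\frac2{\gamma(k+1)},\qquad
w_k=\frac{A_{k+1}}L .
\]
By substitution,
\begin{equation}\label{eq:weights}
A_{k+1}=A_k+\gamma c_k,\qquad c_k=\alpha_kA_k,\qquad c_k^2\le\frac{w_k}4,
\qquad c_j\alpha_l\le\frac1{4L}\quad(l>j).
\end{equation}
The \emph{clocks} $E_0,E_1,\dots$ are independent $\mathrm{Exp}(1)$ variables.
Given oracle vectors $g_k$ and $z_0=x_0$, let
\begin{equation}\label{eq:process}
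\begin{gathered}
v_k(u)=z_k+\ee^{-\alpha_ku}(x_k-z_k),\qquad y_k=v_k(E_k),\\
x_{k+1}=y_k-g_k/L,\qquad z_{k+1}=z_k-c_kg_k.
\end{gathered}
\end{equation}
Thus $v_s$ is the path that the process would follow if it received no oracle
vector from step $s$ on. Induction on $s$ gives
\begin{equation}\label{eq:closed}
v_s(u)=x_0-\sum_{j<s}a_{s,j}(u)g_j,\qquad
a_{s,j}(u)=c_j+\Bigl(\frac1L-c_j\Bigr)
\exp\Bigl(-\alpha_su-\sum_{j<l<s}\alpha_lE_l\Bigr).
\end{equation}
For $k\ge s$ put
\[
t_{s,k}=\sum_{l=s}^k\frac{\alpha_l}{\alpha_s}E_l,
\qquad\text{so that}\qquad
a_{s,j}(t_{s,k})=a_{k,j}(E_k)\quad(j<s).
\]

\subsection{Blocks and hidden clocks}

Let $\Lambda$ be the least integer with $Q:=2^\Lambda\ge1+\log_2N$. For
$0\le\ell\le\Lambda$ set
\[
\tau_\ell=16^\ell,\qquad M_\ell=K\tau_\ell^9,\qquad
q_\ell=\ell+1\ \ (\ell<\Lambda),\qquad q_\Lambda=Q .
\]
A \emph{block} of level $\ell$ is a set of steps $[n\tau_\ell,(n+1)\tau_\ell)$
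with an integer $n\ge0$. Its \emph{head} consists of its first
$\min\{\tau_\ell,K8^\ell\}$ steps. Its \emph{parent} is the block of level
$\ell+1$ that contains it. Blocks of level $\Lambda$ are called \emph{epochs}
and have length $\tau:=Q^4$.

At the start $s$ of each epoch the nodes toss a coin with success probability
$1/Q$. The epoch and the blocks inside it are \emph{eligible} if
$16\tau\le s\le N-16\tau$. An eligible epoch is \emph{delayed} if the $16$ most
recent coins, including its own, all failed. Every other epoch is \emph{plain}.
\begin{itemize}
\item In a plain epoch, $E_k$ is revealed at the start of step $k$.
\item In a delayed epoch, $E_k$ stays hidden until the end of the largest block
whose head contains $k$. Such a block exists, because $\{k\}$ is its own head.
\end{itemize}
The method never uses a clock before it is revealed. To \emph{sample} an
expression means to evaluate it with the hidden clocks replaced by fresh
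$\mathrm{Exp}(1)$ variables, common to all nodes, and with each $\gf$ replaced
by a gradient call.

\subsection{Local states}

Step $j$ produces a stack $G_j$, and $g_j:=\bar G_j$ drives~\eqref{eq:process}.
When a block ends, it is \emph{refreshed}: the current copy of every $G_j$ in
the block is mixed once if its level is below $\Lambda$, and $Q$ times if it is
an epoch. Let $G_j^{(s)}$ be the copy after steps $0,\dots,s-1$. For $s'\le s$
define
\[
Y_{s,s'}(u)=\mathbf1x_0^\top-\sum_{j<s'}a_{s,j}(u)G_j^{(s)},\qquad
Y_k=Y_{k,k}(E_k),\qquad X=Y_{N,N}(0).
\]
Mixing preserves means, so $\overline{Y_{s,s}(u)}=v_s(u)$, $\bar Y_k=y_k$, and
$\bar X=x_N$.

The copies are not stored or sent one by one. A \emph{run} is an interval
$[j_1,j_2]$ for which $E_{j_1+1},\dots,E_{j_2}$ have been revealed.
By~\eqref{eq:closed}, its contribution to any later $Y_{s,s'}(u)$ with $s'>j_2$
is a scalar combination of the two stacks
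\begin{equation}\label{eq:run}
\sum_{j=j_1}^{j_2}c_jG_j^{(s)},\qquad
\sum_{j=j_1}^{j_2}\Bigl(\frac1L-c_j\Bigr)
\exp\Bigl(-\sum_{j<l\le j_2}\alpha_lE_l\Bigr)G_j^{(s)} .
\end{equation}
To refresh a block, the nodes split it into maximal runs. These are unions of
previously stored runs, so their pairs~\eqref{eq:run} can be formed locally.
One mixer call on a pair then mixes all copies in that run. No stored run
straddles the start of a block in progress, so all the points used below can be
sampled without communication.

\subsection{Distributed gradient estimation}

\paragraph{Initial tilt.}
Let $H$ be the result of a gradient call at $\mathbf1x_0^\top$, and put
$B=H-\Mix^NH$. Node $i$ replaces $f_i$ by $f_i-\langle B_i,\cdot\rangle$. Since
$\bar B=0$, neither $F$ nor~\eqref{eq:lip} changes. From now on $\gf$ refers to
the tilted functions, while $\zeta_0$ keeps its original value. The new initial
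gradient is $\Mix^NH-\Xi$, so
\begin{equation}\label{eq:tilt}
\zeta_1:=\nE{\gf(\mathbf1x_0^\top)_\perp}\le\rho^N\zeta_0+2\sigma .
\end{equation}

\paragraph{Levels.}
Let $I$ be an eligible block of level $\ell$ that starts at $s$. If
$\ell<\Lambda$, let its parent start at $s'$. Put
\[
D_I(u)=
\begin{cases}
\gf(Y_{s,s}(u))-\gf(Y_{s,s'}(u)),&\ell<\Lambda,\\
\gf(Y_{s,s}(u)),&\ell=\Lambda,
\end{cases}
\qquad D_{\ell,k}=D_I(t_{s,k})\quad(k\in I).
\]
Copies with $j<s$ are not refreshed while $I$ is in progress. Hence
$Y_{s,s'}(t_{s,k})=Y_{s',s'}(t_{s',k})$, and the levels telescope:
\begin{equation}\label{eq:telescope}
\sum_{\ell=0}^\Lambda D_{\ell,k}=\gf(Y_k).
\end{equation}
The \emph{fresh estimate} $\widehat D_{\ell,k}$ is $\Mix^{q_\ell}$ applied to
the average of $M_\ell$ samples of $D_{\ell,k}$.

\paragraph{Fourier tables.}
Suppose that $I$ lies in a delayed epoch and is longer than its head. Put
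$u_\ell=4\tau_\ell$ and $\omega_\nu=2\pi\nu/u_\ell$. At the start of $I$ the
nodes draw $u^{(1)},\dots,u^{(M_\ell)}$ uniformly from $[0,u_\ell]$, take one
sample $D^{(n)}$ of each $D_I(u^{(n)})$, and compute
\[
T_\nu=\Mix^{q_\ell}\Bigl[\frac1{M_\ell}\sum_{n=1}^{M_\ell}
\ee^{-\mathrm i\omega_\nu u^{(n)}}D^{(n)}\Bigr],\qquad0\le\nu\le8^\ell .
\]
A complex stack is a pair of real stacks, and $T_{-\nu}$ is the complex
conjugate of $T_\nu$. At step $k\in I$ the table yields the real stack
\[
P_{\ell,k}=\sum_{|\nu|\le8^\ell}\psi_{k,\nu}T_\nu,\qquad
\psi_{k,\nu}=
\prod_{\substack{s\le l\le k\\E_l\text{ revealed}}}
\ee^{\mathrm i\omega_\nu E_l\alpha_l/\alpha_s}
\prod_{\substack{s\le l\le k\\E_l\text{ hidden}}}
\frac1{1-\mathrm i\omega_\nu\alpha_l/\alpha_s}.
\]
With a fresh $\beta\sim\mathrm{Bernoulli}(2^{-\ell})$, the estimator of level
$\ell$ in a delayed epoch is
\begin{equation}\label{eq:level}
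G_{\ell,k}=
\begin{cases}
\widehat D_{\ell,k},&k\text{ in the head of }I,\\
P_{\ell,k}+2^\ell\beta\,(\widehat D_{\ell,k}-P_{\ell,k}),&\text{otherwise}.
\end{cases}
\end{equation}
In the second case $\widehat D_{\ell,k}$ is computed only if $\beta=1$.

\paragraph{Consensus correction.}
The rows of $Y_k$ differ, which biases the mean of~\eqref{eq:telescope}. To
correct this, take a sample $Y^{[0]}$ of $Y_k$ and draw an integer $r\ge1$ with
probability $2^{-r}$. If $r>Q$, set $Z_k=0$. Otherwise compute
$Y^{[n]}=\Mix^1Y^{[n-1]}$ for $n=1,\dots,r$ and set
\begin{equation}\label{eq:roulette}
Z_k=2^r\bigl[\gf(Y^{[r]})-\gf(Y^{[r-1]})\bigr],
\end{equation}
with each $\gf$ replaced by the average of $Q2^r$ gradient calls.

\subsection{Composition: H-CQA}

\begin{algorithm}[ht]
\caption{H-CQA: continuized quasar-convex acceleration with hidden clocks}
\label{alg:main}
\begin{algorithmic}[1]
\Require $N,L,\gamma$, a common point $x_0$, a shared seed
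\State apply the initial tilt
\For{$k=0,\dots,N-1$}
\State if an epoch starts at $k$, toss its coin
\State in a plain epoch reveal $E_k$; otherwise build the tables of the blocks
starting at $k$
\State compute $Z_k$ by~\eqref{eq:roulette}\label{line:Z}
\If{the epoch is plain}
\State $G_k\gets Z_k+\Mix^Q(\text{gradient call at }Y_k)$
\Else
\State $G_k\gets Z_k+\sum_{\ell=0}^\Lambda G_{\ell,k}$
\EndIf
\State reveal the clocks that are due; refresh the blocks ending at $k$, by
increasing level
\EndFor
\State node $i$ returns row $X_i$ of $X$ \Comment{all clocks are now revealed}
\end{algorithmic}
\end{algorithm}

Let $\cF_k$ be generated by everything computed or revealed before
line~\ref{line:Z} of step $k$. The chronology has two consequences.
\begin{enumerate}[({I}1)]
\item Given $\cF_k$, the unrevealed clocks are independent $\mathrm{Exp}(1)$
variables and are independent of $G_k$. In particular,
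$\psi_{k,\nu}=\E[\ee^{\mathrm i\omega_\nu t_{s,k}}\mid\cF_k]$.
\item The family $(E_l)_{l\ge s}$ is independent of the collection formed by the
coins, the earlier clocks, and everything computed in steps $0,\dots,s-1$.
\end{enumerate}
All scalar coefficients in the method are bounded for fixed $N$, and the
gradients are Lipschitz. By induction, every $G_k$ is square integrable, so all
the norms below are finite.

\section{Main results}\label{sec:results}

Lemma~\ref{lem:master} reduces convergence to a relative error bound for the
oracle. Lemmas~\ref{lem:states}--\ref{lem:amplitude} supply that bound, and
Theorem~\ref{thm:main} combines them. Put
\[
h_k=\E[\nabla F(y_k)\mid\cF_k],\qquad e_k=\E[g_k\mid\cF_k]-h_k .
\]
For a sequence $U=(U_k)_{k<N}$ of random vectors or stacks, define
\[
\nA U^2=\sum_{k<N}w_k\nE{U_k}^2,\qquad
\cA=\sum_{k<N}w_k\le\frac{NA_N}L .
\]
For $j\le k$ we have $\sqrt{w_k/w_j}\le(k+2)/(j+2)\le1+k-j$. On a window
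$[s,s+16\tau)$ with $s\ge16\tau$, the weights $w_k$ therefore vary by a factor
at most $4$. On the same window $\alpha_k/\alpha_s\in[1/2,1]$.

\subsection{The basic process with hidden clocks}

\begin{lemma}[Lyapunov inequality]\label{lem:master}
The process~\eqref{eq:process} satisfies
\[
A_N\E[F(x_N)-F^\star]+\tfrac14\nA g^2\le3R_0^2+6\nA{g-h}^2+N\nA e^2 .
\]
\end{lemma}

\begin{proof}
Normalize $F^\star=0$ and put $\Phi_k=A_kF(x_k)+\frac12|z_k-x^\star|^2$.
Smoothness gives $\Phi_0\le R_0^2$.

\step{Step 1: flow.}
If $\varphi$ is $C^1$ with bounded derivative, then
$\E\varphi(E_k)-\varphi(0)=\E\varphi'(E_k)$. By (I2) this applies to
$\varphi=F\circ v_k$ conditionally on $(x_k,z_k)$, and gives
\[
\E[F(y_k)-F(x_k)]=\alpha_k\E\langle\nabla F(y_k),z_k-y_k\rangle .
\]
The point $z_k$ is $\cF_k$-measurable, although $x_k$ and $y_k$ need not be.
Hence~\eqref{eq:quasar} and~\eqref{eq:weights} yield
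\begin{equation}\label{eq:cut}
c_k\E\langle h_k,z_k-x^\star\rangle
=c_k\E\langle\nabla F(y_k),z_k-x^\star\rangle
\ge A_{k+1}\E F(y_k)-A_k\E F(x_k).
\end{equation}

\step{Step 2: jumps.}
By (I1), $\E\langle\nabla F(y_k),g_k\rangle=\E\langle h_k,g_k\rangle$. Smoothness
and the inequality $|h|^2\ge\frac34|g|^2-3|g-h|^2$ give
\[
\E F(x_{k+1})-\E F(y_k)
\le\frac{\nE{g_k-h_k}^2-\nE{h_k}^2}{2L}
\le-\frac3{8L}\nE{g_k}^2+\frac2L\nE{g_k-h_k}^2 .
\]
The expected increment of $\frac12|z_k-x^\star|^2$ is at most
$-c_k\E\langle h_k+e_k,z_k-x^\star\rangle+\frac18w_k\nE{g_k}^2$. By Young's
inequality,
$c_k|e_k||z_k-x^\star|\le\Phi_k/N+Nw_k|e_k|^2/8$.

\step{Step 3: summation.}
Combining these estimates with~\eqref{eq:cut},
\[
\E\Phi_{k+1}\le\Bigl(1+\frac1N\Bigr)\E\Phi_k
+w_k\Bigl[-\frac14\nE{g_k}^2+2\nE{g_k-h_k}^2+\frac N8\nE{e_k}^2\Bigr].
\]
Iterate, using $1\le(1+1/N)^j\le3$ for $0\le j\le N$.
\end{proof}

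\subsection{Disagreement of the local states}

\begin{lemma}[Local states]\label{lem:states}
Put $\eta_s=\rho\sum_{j<s}(s-j)^{-3}\nE{(G_j)_\perp}$. For $s'\le s\le N$ and
$u\ge0$,
\begin{gather}
L\nE{Y_{s,s'}(u)_\perp}\le C(1+u)\eta_s,\qquad
\sum_{s\le N}w_s\eta_s^2\le C\rho^2\nA{G_\perp}^2,\label{eq:consensus}\\
L\sqrt\cA\,\nE{Y_{s,s}(u)-\mathbf1x_0^\top}\le C(1+u)N^{5/2}\nA G .
\label{eq:crude}
\end{gather}
Inequality~\eqref{eq:crude} also holds for $v_s(u)-x_0$ with $\nA g$ on the
right. The bounds on $Y_{k,k}(u)$ hold for $Y_k$ without the factor $1+u$.
\end{lemma}

\begin{proof}
\step{Step 1: coefficients.}
For $\theta\ge0$ we have
$0<c_j(1-\ee^{-\theta})+\ee^{-\theta}/L\le c_j\theta+1/L$.
By~\eqref{eq:weights},
\begin{equation}\label{eq:coef}
0<La_{s,j}(u)\le1+\frac14\Bigl(u+\sum_{j<l<s}E_l\Bigr),
\qquad L\nE{a_{s,j}(u)}\le s-j+u .
\end{equation}
Moreover, $a_{s,j}(u)$ is independent of $G_j$ by (I2).

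\step{Step 2: old copies are well mixed.}
Let $j<s$. If $j$ and $s$ lie in one epoch, let $n\ge1$ be the lowest level of a
block containing both. Otherwise let $n=Q$. In both cases $G_j^{(s)}$ has been
mixed at least $n$ times and $s-j\le16^n$. Since $\rho\le16^{-4}$, pathwise
\[
|(G_j^{(s)})_\perp|\le\rho^n|(G_j)_\perp|
\le16^4\rho\,(s-j)^{-4}|(G_j)_\perp| .
\]
With Step~1 and Minkowski's inequality, this proves the first bound
in~\eqref{eq:consensus}. The second follows from Young's convolution inequality,
because
\[
\sqrt{w_s}\,\eta_s\le2\rho\sum_{j<s}(s-j)^{-2}\sqrt{w_j}\,\nE{(G_j)_\perp}.
\]

\step{Step 3: displacement.}
Since $|G_j^{(s)}|\le|G_j|$, Step~1 bounds the left side of~\eqref{eq:crude} by
\[
(N+u)\sqrt\cA\sum_{j<N}\nE{G_j}
\le(N+u)\Bigl(\cA\sum_{j<N}w_j^{-1}\Bigr)^{1/2}\nA G,
\]
and $\cA\sum_jw_j^{-1}\le CN^3$. The same argument applies
to~\eqref{eq:closed}. Finally, $E_k$ is independent of $Y_{k,k}(\cdot)$, so the
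squared bounds can be integrated over $u=E_k$.
\end{proof}

\subsection{The level estimators}

In delayed epochs put $h_{\ell,k}=\E[\bar D_{\ell,k}\mid\cF_k]$. In plain epochs
set $G_{\ell,k}=0$ and $h_{\ell,k}=0$. Let $\mu_\ell(u)=1$ for $u\le u_\ell$ and
$\mu_\ell(u)=\ee^{-u/8}$ for $u>u_\ell$. The size of an eligible block $I$ of
level $\ell$ is measured by
\[
V_I=\int_0^\infty\nE{\bar D_I(u)}^2\mu_\ell(u)\,du,\qquad
V_I^\perp=\int_0^\infty\nE{D_I(u)_\perp}^2\mu_\ell(u)\,du .
\]

\begin{lemma}[Moments of one level]\label{lem:level}
For $k\in I$ we have $\E[\bar G_{\ell,k}\mid\cF_k]=h_{\ell,k}$ and
\[
\nE{\bar G_{\ell,k}-h_{\ell,k}}^2
\le\frac C{K\tau_\ell^6}\Bigl(V_I+\frac{\sigma^2}m\Bigr),\qquad
\nE{(G_{\ell,k})_\perp}^2\le C\tau_\ell^3\rho^{2q_\ell}(V_I^\perp+\sigma^2).
\]
\end{lemma}

\begin{proof}
All errors below are taken on the event that the epoch is delayed. This event
is determined by the coins, and its indicator is dropped in upper bounds. Let
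$s$ be the start of $I$ and write $t=t_{s,k}$. By (I2), $t$ is independent of
$D_I(\cdot)$.

\step{Step 1: the law of $t$.}
Write $t=E_s+t'$. Since $\E\ee^{t'/2}\le2^{\tau_\ell}$, the density of $t$
satisfies
\[
p(u)=\E\bigl[\ee^{-(u-t')}\mathbf1\{t'\le u\}\bigr]
\le\min\{1,2^{\tau_\ell}\ee^{-u/2}\}.
\]
Thus $p\le\mu_\ell$ everywhere, and
\begin{equation}\label{eq:tail}
p(u)\le\ee^{-u/4}\le\ee^{-\tau_\ell/2}\mu_\ell(u)\qquad(u>u_\ell).
\end{equation}

\step{Step 2: the fresh estimate.}
Step~1 gives $\nE{\bar D_{\ell,k}}^2\le V_I$ and
$\nE{(D_{\ell,k})_\perp}^2\le V_I^\perp$. By (I1), a noiseless sample has the
conditional law of $D_{\ell,k}$ given $\cF_k$. The errors of successive samples
are martingale differences, and mixing preserves means. Hence the network mean
of $\widehat D_{\ell,k}$ is conditionally unbiased for $h_{\ell,k}$, with
mean-square error at most $(V_I+2\sigma^2/m)/M_\ell$. Also
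\[
\nE{(\widehat D_{\ell,k})_\perp}^2\le\rho^{2q_\ell}(V_I^\perp+2\sigma^2).
\]
This proves the lemma for $k$ in the head. Assume from now on that $k$ is
outside the head, so that $\tau_\ell>n:=K8^\ell$.

\step{Step 3: periodization.}
Let $\mathcal G$ be the information just before the table of $I$ is built, and
put $\phi(u)=\E[\bar D_I(u)\mid\mathcal G]$. This expectation integrates the
clocks $E_j$, $j<s$, that are still hidden. Each of them lies in the head of a
block that strictly contains $I$, and so remains hidden throughout $I$. By (I1),
\[
h_{\ell,k}=\E[\phi(t)\mid\cF_k].
\]
Let $\phi^\circ$ be the periodic extension of $\phi$ from $[0,u_\ell)$.
Jensen's inequality and~\eqref{eq:tail} give
\begin{equation}\label{eq:wrap}
\nE{\phi(t)-\phi^\circ(t)}^2
\le2\ee^{-\tau_\ell/2}V_I+2\sum_{j\ge1}\ee^{-j\tau_\ell}V_I
\le C\ee^{-K2^\ell/8}V_I .
\end{equation}

\step{Step 4: hidden clocks damp high frequencies.}
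Let
$\hat\phi_\nu=u_\ell^{-1}\int_0^{u_\ell}\ee^{-\mathrm i\omega_\nu u}\phi(u)\,du$.
Since $E_s$ is hidden, $t$ modulo $u_\ell$ has a bounded conditional density.
Parseval's identity therefore gives
\[
\E[\phi^\circ(t)\mid\cF_k]=\sum_{\nu\in\mathbb Z}\psi_{k,\nu}\hat\phi_\nu,
\qquad
\sum_{\nu\in\mathbb Z}\nE{\hat\phi_\nu}^2\le\frac{V_I}{u_\ell}.
\]
All $n$ clocks of the head are hidden, so
$|\psi_{k,\nu}|^2\le(1+\omega_\nu^2/4)^{-n}$. With
$\omega_*=\omega_{8^\ell}=\pi2^{-\ell-1}$,
\[
\sum_{|\nu|>8^\ell}|\psi_{k,\nu}|^2
\le\frac{u_\ell}\pi\int_{\omega_*}^\infty
\Bigl(1+\frac{\omega^2}4\Bigr)^{-n}d\omega
\le u_\ell\Bigl(1+\frac{\omega_*^2}4\Bigr)^{1-n}
\le u_\ell\,\ee^{-K2^\ell/8}.
\]
The last inequality uses $n-1\ge n/2$ and $\ln(1+x)\ge x/2$ on $[0,1]$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:high}
\Bigl\|\sum_{|\nu|>8^\ell}\psi_{k,\nu}\hat\phi_\nu\Bigr\|_\E^2
\le\ee^{-K2^\ell/8}V_I .
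\end{equation}

\step{Step 5: the table and its correction.}
We have $\E[\bar T_\nu\mid\mathcal G]=\hat\phi_\nu$. As in Step~2,
\[
\nE{\bar T_\nu-\hat\phi_\nu}^2\le\frac{V_I+2\sigma^2/m}{M_\ell},\qquad
\nE{(T_\nu)_\perp}^2\le\rho^{2q_\ell}(V_I^\perp+2\sigma^2).
\]
The sum defining $P_{\ell,k}$ has at most $3\tau_\ell$ terms, and
$|\psi_{k,\nu}|\le1$. Together with~\eqref{eq:wrap} and~\eqref{eq:high}, this
gives
\begin{align*}
\nE{\bar P_{\ell,k}-h_{\ell,k}}^2
&\le C\bigl(\ee^{-K2^\ell/8}+\tau_\ell^2/M_\ell\bigr)(V_I+\sigma^2/m),\\
\nE{(P_{\ell,k})_\perp}^2&\le C\tau_\ell^2\rho^{2q_\ell}(V_I^\perp+\sigma^2).
\end{align*}
Now $G_{\ell,k}=(1-2^\ell\beta)P_{\ell,k}+2^\ell\beta\widehat D_{\ell,k}$. The
two coefficients are independent of $\cF_k$, have means $0$ and $1$, and have
second moments at most $2^\ell$. Step~2 holds conditionally on $\beta=1$. This
proves unbiasedness, and the second moments grow by a factor at most $C2^\ell$.
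The stated bounds follow from $2^\ell\le\tau_\ell$ and
\[
2^\ell\ee^{-K2^\ell/8}\le C2^\ell(K2^\ell)^{-25}\le C/(K\tau_\ell^6).\qedhere
\]
\end{proof}

It remains to compare $V_I$ with the dissipation. Let $\mathcal V_\ell$ be the
sum of $w_kV_I$ over all eligible blocks $I$ of level $\ell$ and all $k\in I$.
Define $\mathcal V_\ell^\perp$ in the same way from $V_I^\perp$, and put
\[
S=\nA g+\nA h+\kappa\rho\nA{G_\perp}.
\]
The top level involves $\nabla F$ at individual points, while a delayed epoch
dissipates only its conditional average. The randomly placed plain epochs
supply the missing control.

\begin{lemma}[Sizes of the levels]\label{lem:amplitude}
For every $\ell\le\Lambda$, $\mathcal V_\ell\le C2^\ell\tau_\ell^5S^2$. Moreover,
\[
\mathcal V_\ell^\perp\le C\kappa^2\tau_\ell^5\nA G^2\quad(\ell<\Lambda),\qquad
\mathcal V_\Lambda^\perp\le CN^3\bigl(\cA\zeta_1^2+\kappa^2N^5\nA G^2\bigr).
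\]
\end{lemma}

\begin{proof}
We may assume that an eligible epoch exists, so $\tau\le N$. We repeatedly use
$\int_0^\infty(\tau_\ell+u)^2\mu_\ell(u)\,du\le C\tau_\ell^3$.

\step{Step 1: levels below $\Lambda$.}
Let $I$ start at $s$ and let its parent $I'$ start at $s'$. The two arguments
of $\gf$ in $D_I(u)$ differ by $\Delta=\sum_{s'\le j<s}a_{s,j}(u)G_j^{(s)}$.
By~\eqref{eq:lip} and the smoothness of $F$,
\[
|D_I(u)|\le\kappa L|\Delta|,\qquad
|\bar D_I(u)|\le L|\bar\Delta|
+\kappa L\bigl(|Y_{s,s}(u)_\perp|+|Y_{s,s'}(u)_\perp|\bigr).
\]
The parent has $16\tau_\ell$ steps. Hence \eqref{eq:coef},
\eqref{eq:consensus}, and Cauchy--Schwarz give
\[
V_I\le C\tau_\ell^4\sum_{j\in I'}\nE{g_j}^2+C\tau_\ell^3\kappa^2\eta_s^2,\qquad
V_I^\perp\le C\kappa^2\tau_\ell^4\sum_{j\in I'}\nE{G_j}^2 .
\]
Multiply by $w_k$ and sum over $I$ and $k\in I$. Each index $j$ or $s$ is
counted at most $16\tau_\ell$ times, with weights comparable to its own.
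With~\eqref{eq:consensus}, this proves both claims for $\ell<\Lambda$.

\step{Step 2: reduction for an epoch.}
Let $I$ be an eligible epoch with start $s$. By~\eqref{eq:lip},
\begin{equation}\label{eq:topperp}
\nE{\gf(Y_{s,s}(u))_\perp}
\le\zeta_1+\kappa L\nE{Y_{s,s}(u)-\mathbf1x_0^\top},
\end{equation}
so~\eqref{eq:crude} proves the bound on $\mathcal V_\Lambda^\perp$. For the
mean, put $\varphi(u)=\nE{\nabla F(v_s(u))}^2$. Then \eqref{eq:lip}
and~\eqref{eq:consensus} give
\begin{equation}\label{eq:topmean}
V_I\le2\int_0^\infty\varphi\,\mu_\Lambda+C\tau^3\kappa^2\eta_s^2 .
\end{equation}

\step{Step 3: plain epochs control $\varphi$.}
Let $I^+=[s,s+16\tau)\subset[0,N)$, and let $\mathcal E$ be the event that the
coin of $I$ succeeds. On $\mathcal E$ every step $k\in I^+$ is plain, so
$h_k=\nabla F(y_k)$. On the whole probability space,
\[
v_s(t_{s,k})-y_k=\sum_{s\le j<k}a_{k,j}(E_k)g_j .
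\]
The event $\mathcal E$, the path $v_s(\cdot)$, and the time $t_{s,k}$ are
mutually independent. Smoothness and~\eqref{eq:coef} therefore give
\begin{equation}\label{eq:look}
\frac1Q\E\varphi(t_{s,k})
=\E\bigl[\mathbf1_{\mathcal E}|\nabla F(v_s(t_{s,k}))|^2\bigr]
\le2\nE{h_k}^2+C\tau^3\sum_{j\in I^+}\nE{g_j}^2 .
\end{equation}
Put $t_{s,s-1}=0$. The increment $t_{s,k}-t_{s,k-1}$ is an independent
exponential variable with mean $\alpha_k/\alpha_s\le1$, so
\[
\E\int_{t_{s,k-1}}^{t_{s,k}}\varphi
=\frac{\alpha_k}{\alpha_s}\E\varphi(t_{s,k})\le\E\varphi(t_{s,k}).
\]
The last time in $I^+$ is at least $\frac12\sum_{k\in I^+}E_k$. By Chebyshev's
inequality it exceeds $4\tau$ with probability at least $3/4$.
Summing~\eqref{eq:look} over $k\in I^+$ thus yields
\begin{equation}\label{eq:bulk}
\int_0^{4\tau}\varphi\le CQ\tau^4\sum_{k\in I^+}
\bigl(\nE{h_k}^2+\nE{g_k}^2\bigr).
\end{equation}

\step{Step 4: the tail.}
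For $u>4\tau$ and $u'\in[0,1]$, the version of~\eqref{eq:crude} for $v_s$ gives
$\varphi(u)\le2\varphi(u')+C(1+u)^2N^5\nA g^2/\cA$. Therefore
\[
\int_{4\tau}^\infty\varphi\,\mu_\Lambda
\le C\int_0^1\varphi+C\ee^{-\tau/4}N^5\frac{\nA g^2}\cA,
\qquad\text{where}\quad\ee^{-\tau/4}N^5\le\ee^{-Q^4/4}2^{5Q}\le C.
\]
Insert this and~\eqref{eq:bulk} into~\eqref{eq:topmean}, multiply by $w_k$, and
sum over $I$ and $k\in I$. Each step lies in at most $16$ windows $I^+$, and the
weights on a window are comparable. The result is
$\mathcal V_\Lambda\le CQ\tau^5S^2$, with $Q=2^\Lambda$.
\end{proof}

\subsection{Convergence and communication complexity}

\begin{theorem}[Acceleration at constant mixing accuracy]\label{thm:main}
There is a universal choice of $K$ for which the following holds. Under
Assumption~\ref{ass:model} and~\eqref{eq:rho}, for every $N\ge2$, the outputs of
Algorithm~\ref{alg:main} satisfy
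\begin{equation}\label{eq:main}
\frac1m\sum_{i=1}^m\E[F(X_i)-F^\star]
\le\frac{48LR_0^2}{\gamma^2N^2}
+\frac{CN\sigma^2}L\Bigl(\frac1m+\kappa^2\rho^2\Bigr)
+\frac{C\rho^{2N}\zeta_0^2}L .
\end{equation}
In expectation, the method makes $\cO(N)$ mixer calls and $\cO(N\log^{36}N)$
gradient calls.
\end{theorem}

\begin{proof}
The calls are counted in Appendix~\ref{app:cost}. By~\eqref{eq:rho},
$\rho\le2^{-20}$, so $\rho^\ell\le\tau_\ell^{-5}$ and $\rho^Q\le\rho N^{-20}$.
Put
\[
\Gamma=\kappa\rho\nA{G_\perp},\qquad
\varsigma^2=\sigma^2\Bigl(\frac1m+\kappa^2\rho^2\Bigr)
+\frac{\rho^{2N}\zeta_0^2}{N^2}.
\]
Lemma~\ref{lem:states} gives $\kappa L\nA{Y_\perp}\le C\Gamma$ for the sequence
$Y=(Y_k)$.

\step{Step 1: the consensus correction.}
The mixers that $Z_k$ may use are determined by $\cF_k$, and $Y^{[0]}$ has the
conditional law of $Y_k$. We may thus define $Y^{[n]}$ for all $n\le Q$,
independently of $r$. Averaging~\eqref{eq:roulette} over $r$ gives
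\begin{equation}\label{eq:Zmean}
\E[Z_k\mid\cF_k]=\E[\gf(Y^{[Q]})\mid\cF_k]-\E[\gf(Y_k)\mid\cF_k].
\end{equation}
Since $|Y^{[r]}-Y^{[r-1]}|\le2\rho^{r-1}|Y^{[0]}_\perp|$,
\[
\nE{Z_k}^2\le\sum_{r=1}^Q2^r
\Bigl[4\rho^{2r-2}\kappa^2L^2\nE{(Y_k)_\perp}^2+\frac{2\sigma^2}{Q2^r}\Bigr].
\]
For $\bar Z_k$ the same holds with $\sigma^2/m$ in place of $\sigma^2$. Hence
\begin{equation}\label{eq:Z}
\nA Z\le C\Gamma+C\sigma\sqrt\cA,\qquad
\nA{\bar Z}\le C\Gamma+C\sigma\sqrt{\cA/m}.
\end{equation}

\step{Step 2: error of the network mean.}
Let $h'_k=\E[\overline{\gf(Y_k)}\mid\cF_k]$. By~\eqref{eq:lip},
$\nA{h'-h}\le C\Gamma$. In a delayed epoch, \eqref{eq:telescope} gives
\[
g_k-\bar Z_k-h'_k=\sum_{\ell=0}^\Lambda(\bar G_{\ell,k}-h_{\ell,k}).
\]
In a plain epoch the left side is the mean noise of one gradient call. In both
cases it is conditionally centered. By~\eqref{eq:Zmean} we obtain
$\E[g_k\mid\cF_k]=\E[\overline{\gf(Y^{[Q]})}\mid\cF_k]$. The network mean of
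$Y^{[Q]}$ has the conditional law of $y_k$, so~\eqref{eq:lip} gives
$\nA e\le C\rho^Q\Gamma$.

Write $G_{\ell,\cdot}$ and $h_{\ell,\cdot}$ for the sequences indexed by $k$.
Lemmas~\ref{lem:level} and~\ref{lem:amplitude} give
\[
\nA{\bar G_{\ell,\cdot}-h_{\ell,\cdot}}^2
\le\frac C{K8^\ell}\Bigl(S^2+\frac{\cA\sigma^2}m\Bigr).
\]
Summing the square roots over $\ell$ and using~\eqref{eq:Z},
\begin{equation}\label{eq:loop1}
\nA{g-h}+\sqrt N\nA e\le CK^{-1/2}S+C\Gamma+C\sigma\sqrt{\cA/m}.
\end{equation}

\step{Step 3: disagreement of the oracle.}
For $\ell<\Lambda$, the same two lemmas give
\[
\nA{(G_{\ell,\cdot})_\perp}
\le C\tau_\ell^4\rho^{\ell+1}\bigl(\kappa\nA G+\sigma\sqrt\cA\bigr)
\le C16^{-\ell}\rho\bigl(\kappa\nA G+\sigma\sqrt\cA\bigr).
\]
The top level vanishes unless $\tau\le N$, and then contributes at most
\[
C\rho^QN^6\bigl(\kappa\nA G+(\zeta_1+\sigma)\sqrt\cA\bigr).
\]
The mixed gradient calls of plain steps obey this last bound too:
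apply~\eqref{eq:crude} and the argument of~\eqref{eq:topperp} to $Y_k$.
Adding~\eqref{eq:Z} and using~\eqref{eq:tilt},
\begin{equation}\label{eq:loop2}
\nA{G_\perp}\le C\kappa\rho\bigl(\nA g+\nA{G_\perp}\bigr)
+C\sqrt\cA\,\bigl(\sigma+\rho^N\zeta_0/N\bigr).
\end{equation}

\step{Step 4: absorption.}
Recall that $\kappa\rho\le1/K$ and that $C$ does not depend on $K$. For large
$K$, inequality~\eqref{eq:loop2} implies
$\Gamma\le\nA g/K+C\varsigma\sqrt\cA$. Since
$S\le2\nA g+\nA{g-h}+\Gamma$, inequality~\eqref{eq:loop1} then gives
\begin{equation}\label{eq:closedloop}
\nA{g-h}^2+N\nA e^2+\Gamma^2\le\frac CK\nA g^2+C\cA\varsigma^2 .
\end{equation}
Smoothness gives $m^{-1}\sum_iF(X_i)\le F(x_N)+\frac L2|X_\perp|^2$, and
\eqref{eq:consensus} gives
$A_NL\nE{X_\perp}^2\le Cw_N\eta_N^2\le C\Gamma^2$. By Lemma~\ref{lem:master}
and~\eqref{eq:closedloop},
\[
\frac{A_N}m\sum_{i=1}^m\E[F(X_i)-F^\star]
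\le3R_0^2-\Bigl(\frac14-\frac CK\Bigr)\nA g^2+C\cA\varsigma^2 .
\]
Fix $K$ so large that the preceding absorptions hold and $C/K\le1/4$. Dividing
by $A_N\ge\gamma^2N^2/(16L)$ and using $\cA\le NA_N/L$
proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}[Complexity of H-CQA]\label{cor:rounds}
Let Assumption~\ref{ass:model}(i)--(iii) hold and let
$0<\varepsilon\le LR_0^2$.
\begin{enumerate}[(a)]
\item \emph{Fixed graphs.} If $\sigma=0$, the left side of~\eqref{eq:main} can be
made at most $\varepsilon$ with an expected number of rounds of order
\begin{equation}\label{eq:rounds}
\sqrt\chi\,\Bigl[N_\varepsilon\log(2\kappa)
+\log\Bigl(1+\frac{\zeta_0}{LR_0}\Bigr)\Bigr].
\end{equation}
Every message consists of at most two vectors in $\R^d$.
\item \emph{Changing graphs.} Suppose that the graphs follow an oblivious
schedule and are undirected and connected, with all nonzero Laplacian
eigenvalues in $[\lambda/\chi,\lambda]$. Then (a) holds with $\chi$ in place of
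$\sqrt\chi$.
\item \emph{Stochastic gradients.} If $\sigma>0$, both round bounds hold when
each gradient call averages a batch of size $b\ge CN\sigma^2/(L\varepsilon)$.
The smaller batch $b\ge CN\sigma^2/(mL\varepsilon)$ suffices if $\log(2\kappa)$
is replaced by $\log(2\kappa m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\rho=1/(K\kappa)$ and
\[
N=\Bigl\lceil12N_\varepsilon
+\frac{\ln(1+C\zeta_0^2/(L\varepsilon))}{2\ln(1/\rho)}\Bigr\rceil .
\]
The first and third terms of~\eqref{eq:main} are then at most $\varepsilon/3$
each. Multiply $N$ by~\eqref{eq:chebyshev} and use
$\ln(LR_0^2/\varepsilon)\le2N_\varepsilon$ to obtain~(a). For~(b), one round
with Laplacian $\mathsf L$ applies $I-\mathsf L/\lambda$, which contracts
disagreement by $1-1/\chi$. A mixer call thus takes
$\lceil\chi\ln(1/\rho)\rceil$ rounds. For~(c), batching replaces $\sigma^2$ by
$\sigma^2/b$. The second statement in~(c) uses $\rho=1/(K\kappa\sqrt m)$.
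\end{proof}

\begin{remark}[Unbounded heterogeneity without extra gradients]
Declare every epoch plain. Then all $G_{\ell,k}$ vanish, and the proof
of~\eqref{eq:main} applies without Lemmas~\ref{lem:level}
and~\ref{lem:amplitude}. For $\sigma=0$ this variant needs at most three gradient
calls per step and $\cO(N\log N)$ mixer calls in total. The additional
computation in H-CQA is therefore spent only on removing the logarithm.
\end{remark}

\subsection{A matching lower bound}

We use the span model of \citet{scaman2017} with exact gradients and $x_0=0$.
Each node has a memory subspace, initially $\{0\}$. It may add $\nabla f_i(x)$
for any $x$ in its memory, as often as it likes. In a round it may add the
entire memories of its neighbors. Its output must lie in its memory. All
choices, including the stopping time, may be random. For $\sigma=0$, H-CQA is
such a \emph{span method}.

\begin{theorem}[Lower bound]\label{thm:lower}
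There is a universal $c>0$ with the following property. Let $\chi\ge72^2$,
$\kappa\ge1$, $\gamma\in(0,1]$, $\zeta_0\ge0$, and $0<\varepsilon\le cLR_0^2$.
There exist a graph with condition number at most $\chi$ and functions that
satisfy Assumption~\ref{ass:model}(i)--(ii), with initial heterogeneity at most
$\zeta_0$, on which every span method with
$m^{-1}\sum_i\E[F(X_i)-F^\star]\le\varepsilon$ uses at least $c$
times~\eqref{eq:rounds} rounds in expectation.
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, assembles known constructions: a
simplified form of the chain of \citet{hinder2020}, the splitting of alternate
links from \citet{arjevani2015} and \citet{scaman2017}, and the subdivided
expanders of \citet{kovalev2026}, as described by \citet{yarmoshik2026}. The
model allows messages of any length, so longer messages cannot improve on
Corollary~\ref{cor:rounds}(a) in the worst case.

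\section{Conclusion}

Decentralized quasar-convex acceleration needs neither globally bounded
heterogeneity nor an amortized mixing depth that grows with the horizon. On
fixed graphs, the worst-case number of rounds for span methods
is~\eqref{eq:rounds}. The ratio of local to global smoothness costs a
multiplicative logarithm, the initial heterogeneity costs an additive one, and
the accuracy costs none.

We do not know whether the same communication is possible with $\cO(N)$
gradient calls; we have not tried to reduce the exponent $36$. The lower bound
does not cover changing graphs or methods outside the span model, and the upper
bound does not cover graph schedules that react to the run.

\appendix

\section{Counting the calls}\label{app:cost}

This appendix proves the cost statements of Theorem~\ref{thm:main}. Note that
$Q\le2(1+\log_2N)$.

\step{Tilt and consensus corrections.}
The tilt uses $N$ mixer calls. Each $Z_k$ uses at most $\sum_rr2^{-r}=2$ in
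expectation.

\step{Plain steps.}
At most $32\tau$ steps lie in ineligible epochs. An eligible epoch is plain with
probability at most $16/Q$. The expected number of mixer calls in plain steps is
therefore at most
\[
Q(32\tau+16N/Q)=32Q^5+16N=\cO(N).
\]

\step{Level estimators.}
A block of level $\ell$ applies $\Mix^{q_\ell}$ at most $8^\ell+1$ times for its
table, at most $K8^\ell$ times in its head, and at most
$2^{-\ell}\tau_\ell=8^\ell$ times in expectation elsewhere. There are at most
$N/16^\ell$ eligible blocks of that level. The expected total is at most
\[
(K+3)N\sum_{\ell=0}^\Lambda2^{-\ell}q_\ell\le5(K+3)N .
\]

\step{Refreshes.}
The number of maximal runs in a finished block is at most one plus the number
of its clocks that remain hidden. For a block of level $\ell<\Lambda$, each such
clock lies in the head of an eligible block of higher level. Level $\ell$
therefore costs at most
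\[
\frac N{16^\ell}+\sum_{\ell'>\ell}K2^{-\ell'}N\le(K+1)2^{-\ell}N
\]
mixer calls, which is summable in $\ell$. A finished epoch is a single run, so
level $\Lambda$ costs at most $QN/\tau\le N$.

\step{Gradient calls.}
In one step, the tables and fresh estimates use at most $4\sum_\ell M_\ell$
calls, a plain estimate uses one, and $Z_k$ uses $2Q^2$ in expectation. Since
$M_\Lambda=KQ^{36}$, the expected total is $\cO(N\log^{36}N)$. \qed

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one instance for each term of~\eqref{eq:rounds}; the instance for the
larger term proves the theorem. By Markov's inequality, it suffices to show that
every execution with fewer than a constant multiple of that many rounds has
average gap at least $4\varepsilon$.

\step{Step 1: the graph.}
For each $n\ge2$ there is an $8$-regular multigraph on $n^2$ vertices whose
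Laplacian has spectral gap at least $8-5\sqrt2>1/2$
\citep[Theorem~8.2]{hoory2006}. Delete its loops and replace every edge by a
path with $s=\lfloor\sqrt\chi/24\rfloor\ge3$ edges. The resulting graph has
$m\le4n^2s$ vertices, and its largest Laplacian eigenvalue is at most $16$.

Take a function $\xi$ on the vertices, shifted to have mean zero on the original
ones. Let $\mathcal D$ be the sum of its squared differences over all edges, and
$\mathcal D_e$ the part on the path replacing $e$. The expander gap and
Cauchy--Schwarz along the paths give
$\sum_{\text{original }v}\xi_v^2\le2s\mathcal D$. An interior vertex $v'$ of the
path $e$ with endpoint $v$ satisfies
$\xi_{v'}^2\le2\xi_v^2+2s\mathcal D_e$. Hence the sum of $\xi^2$ over all
vertices is at most
\[
2s\mathcal D+16s\cdot2s\mathcal D+2s^2\mathcal D\le36s^2\mathcal D .
\]
The condition number is therefore at most $576s^2\le\chi$.

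The original multigraph has diameter $D\ge\log_3n$, because $n^2\le9^D$. Take a
shortest path of length $sD$ in the new graph, and let $S_0$ and $S_1$ consist of
its first and last $\lfloor s/3\rfloor+1$ vertices. Then
\[
\vartheta:=\frac m{|S_0|}=\frac m{|S_1|}\le12n^2,\qquad
\delta:=\operatorname{dist}(S_0,S_1)\ge\frac s3\log_3n .
\]

\step{Step 2: a quasar-convex chain.}
Let $d=2\lfloor N_\varepsilon/3000\rfloor$ and $\lambda=(32\gamma d)^{-2}$. For
small $c$ we have $d\ge8$ and $\lambda\le1$. Let $\Upsilon(t)=\cos^2(\pi t/2)$ on
$[0,1]$, extended by $1$ to the left and by $0$ to the right. For $\xi\in\R^d$,
with the convention $\xi_0=1$, put
\[
\mathcal Q(\xi)=\frac12\sum_{j=1}^d(\xi_j-\xi_{j-1})^2,\qquad
\Psi(\xi)=\mathcal Q(\xi)+\lambda\sum_{j=1}^d\Upsilon(\xi_j).
\]
The function $\Psi$ is $9$-smooth, nonnegative, and zero at $\mathbf1$. Moreover,
\[
\mathcal R:=\langle\nabla\Psi(\xi),\xi-\mathbf1\rangle
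=2\mathcal Q+\lambda\sum_j\Upsilon'(\xi_j)(\xi_j-1),
\]
and every summand is nonnegative.

If all $\xi_j\ge1/2$, convexity of $\Upsilon$ on $[1/2,\infty)$ gives
$\mathcal R\ge\Psi$. Otherwise, consider the first coordinate below $1/2$ and
the last earlier one above $3/4$. The $r\ge0$ coordinates between them lie in
$[1/2,3/4]$, where $\Upsilon'(t)(t-1)\ge1/4$. Thus
\[
\mathcal R\ge\frac1{16(r+1)}+\frac{\lambda r}4\ge\frac{\sqrt\lambda}{16},
\qquad
\Psi\le\mathcal Q+\lambda d\le\Bigl(\frac12+16d\sqrt\lambda\Bigr)\mathcal R
\le\frac{\mathcal R}\gamma .
\]
So $\Psi$ is $\gamma$-quasar-convex with respect to $\mathbf1$.

\step{Step 3: the first term.}
Take $n=\lceil\sqrt\kappa\rceil+1\le3\sqrt\kappa$. Give every node the function
$\frac12(\xi_1-1)^2+\lambda\sum_j\Upsilon(\xi_j)$. For each $j\ge2$, add
$\frac\vartheta2(\xi_j-\xi_{j-1})^2$ at the nodes of $S_{j\bmod2}$. The
resulting functions $\Psi_i$ have average $\Psi$ and equal gradients at $0$.
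Their smoothness constants are at most $2\vartheta+6\le243\kappa$. Put
\[
f_i(x)=\frac{LR_0^2}{243d}\,\Psi_i\bigl(\sqrt d\,x/R_0\bigr).
\]
These functions satisfy Assumption~\ref{ass:model}(i)--(ii), and their initial
heterogeneity is zero. A point whose last $d/2$ coordinates vanish has gap at
least $LR_0^2\lambda/486\ge4\varepsilon$.

Since $\Upsilon'(0)=0$, a memory supported on the first $j-1\ge1$ coordinates can
acquire coordinate $j$ by local computation only at a node of $S_{j\bmod2}$.
That coordinate must then travel to the other set before coordinate $j+1$ can
appear. Reaching coordinate $d/2+1$ therefore takes at least
\[
(d/2-1)\,\delta=\Omega\bigl(\sqrt\chi\,N_\varepsilon\log(2\kappa)\bigr)
\]
rounds.

\step{Step 4: the second term.}
If $\zeta_0<8LR_0$, this term is at most a constant multiple of the first.
Otherwise take $n=\lfloor\zeta_0/(4LR_0)\rfloor\ge2$. The sets of vertices at
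distance less than $\delta/2$ from $S_0$ and from $S_1$ are disjoint. One of
them, say the first, contains at most $m/2$ vertices. In dimension one, put
\[
f_i(x)=\frac L2x^2-\vartheta LR_0\,x\,\mathbf1\{i\in S_0\}.
\]
Then $F(x)-F^\star=\frac L2(x-R_0)^2$, and the initial heterogeneity is at most
$\sqrt\vartheta LR_0\le\zeta_0$. After fewer than $\delta/2$ rounds, at least
half of the memories are still $\{0\}$. The average gap is then at least
$LR_0^2/4\ge4\varepsilon$, while
$\delta=\Omega(\sqrt\chi\log(1+\zeta_0/(LR_0)))$.
\end{proof}

\end{document}
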